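# Verifying Probabilistic Timed Automata Against Nondeterministic Dense-Time Properties over Bounded Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic timed automata (PTAs) combine clocks, nondeterminism and discrete random choice. They can be model-checked against deterministic timed automata, but many dense-time properties have no deterministic automaton. We show that over a bounded time horizon, the *maximum* probability that a PTA satisfies a nondeterministic timed automaton can be computed to any precision. The PTA is assumed well-formed and timelock-free, with rational probabilities. There is no restriction on clocks, on strict constraints, or on the number of events per time unit. Consequently, both extremal probabilities of a formula of Metric Interval Temporal Logic (MITL) with bounded intervals can be approximated, under the pointwise semantics. We also show that these results are sharp in four respects. Exact comparison with a threshold is undecidable. Approximation is impossible for the time-bounded *minimum* probability of a two-clock automaton, for bounded formulas with punctual intervals, and for MITL over unbounded time.

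## 1 Introduction

Communication protocols and embedded controllers are often subject to both deadlines and random faults. *Probabilistic timed automata* (PTAs) [18] are a standard model for such systems. They add discrete probability distributions to timed automata (TAs) [2] and leave the choice of delays and actions to a scheduler.

Branching-time verification of PTAs is well understood, since it reduces to finite Markov decision processes (MDPs) [18]. The known algorithms for linear-time verification rely on deterministic specifications. Sproston [22] treated untimed deterministic automata, and Fu, Li and Li [11] treated deterministic TAs with Rabin acceptance. For nondeterministic TAs, Fu *et al.* proved that it is undecidable whether the minimum acceptance probability equals 1. They left the maximum probability open, and proposed Metric Temporal Logic (MTL) [16] as a further direction.

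In this paper, we ask which of these nondeterministic specifications admit a verification algorithm. Without probabilities, bounding the time horizon is a general remedy: it makes language inclusion of TAs, MTL model checking and even synthesis decidable [21,15]. With probabilities there is a new obstacle. A scheduler may perform arbitrarily many actions in one time unit, and the specification may later refer to the exact time of any of them. The specification cannot in general be determinized, and each extra action may raise the acceptance probability a little. Enumerating schedulers gives lower bounds, but no indication of when to stop.

*Our Contributions.* We prove that a computable number of actions brings the scheduler within $\varepsilon$ of the time-bounded maximum. This gives approximation algorithms for nondeterministic TAs and for MITL [3], the fragment of MTL without punctual intervals. Its core is a sparsification theorem for finite MDPs (Theorem 1). We complement the algorithms with undecidability results, as summarized below.

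| Specification | Horizon | Maximum probability | Minimum probability |
|---|---|---|---|
| Nondeterministic TA | bounded | **approximable** (Thm. 2) | not approximable (Thm. 5) |
| MITL | bounded | **approximable** (Thm. 3) | **approximable** (Thm. 3) |
| MTL | bounded | not approximable (Thm. 5) | not approximable (Thm. 5) |
| MITL | unbounded | not approximable (Thm. 4) | not approximable (Thm. 4) |

In the three approximable cases, exact comparison with a threshold is undecidable (Theorem 4). For properties of the run up to termination, the horizon can be dropped if the maximal expected termination time is finite (Corollary 1).

All results concern well-formed, timelock-free PTAs with rational probabilities, time-divergent schedulers, and the pointwise semantics of MTL. Our algorithms establish computability, and we make no claim of efficiency. The proofs of three technical lemmas are in the appendix.

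## 2 Preliminaries

A *valuation* $\nu$ assigns a nonnegative real to each clock. We write $\nu+d$ for the valuation after a delay $d$, and $\nu[X:=0]$ for the valuation after resetting the clocks in $X$. A *clock constraint* is a Boolean combination of comparisons of clocks, or differences of two clocks, with integers. It is *diagonal-free* if it contains no difference. A *timed word* is a finite or infinite sequence $(b_0,t_0)(b_1,t_1)\dots$ of symbols with times $0\le t_0\le t_1\le\cdots$.

### 2.1 Probabilistic Timed Automata

**Definition 1 (PTAs [18,11]).** A PTA $\mathcal C$ consists of:

- finite sets $L$ of locations, $\mathcal X$ of clocks, $\mathit{Act}$ of actions and $AP$ of propositions;
- an initial location $\ell^*$ and a labelling $L\to2^{AP}$;
- clock constraints $\mathit{inv}(\ell)$ and $\mathit{enab}(\ell,a)$, for $\ell\in L$ and $a\in\mathit{Act}$;
- rational probability distributions $\mathit{prob}(\ell,a)$ on $2^{\mathcal X}\times L$.

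*Moves and Paths.* A state is a pair $(\ell,\nu)$. The initial state has location $\ell^*$ and all clocks zero. A *move* $(d,a)$ is *legal* at $(\ell,\nu)$ if $\nu+d'\models\mathit{inv}(\ell)$ for all $d'\in[0,d]$ and $\nu+d\models\mathit{enab}(\ell,a)$. It draws an *outcome* $(X,\ell')$ from $\mathit{prob}(\ell,a)$ and leads to $(\ell',(\nu+d)[X:=0])$. A *path* is a sequence of legal moves and their outcomes. Its *trace* is the timed word listing the labels of the visited locations with their times of entry, beginning with the label of $\ell^*$ at time 0.

*Schedulers.* A scheduler $\sigma$ assigns a legal move to each finite path and induces a probability measure $\mathbb P^\sigma$ on infinite paths. It is *time-divergent* if the total delay is almost surely infinite. Throughout, $\sigma$ ranges over time-divergent schedulers.

*Standing Assumptions.* PTAs are *well-formed*: the outcomes of legal moves satisfy the invariants. They are also *timelock-free*: a time-divergent scheduler exists from every reachable state.

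### 2.2 Timed Automata and Temporal Logic

**Definition 2 (TAs [2]).** A TA has finite sets of modes, initial modes, final modes, clocks and *rules* $(q,b,\phi,X,q')$. Such a rule reads $b$ in mode $q$ when the clocks satisfy $\phi$, resets $X$, and enters $q'$. A finite timed word is *accepted* if some run on it, starting at time 0 in an initial mode with all clocks zero, ends in a final mode.

**Definition 3 (MTL and MITL [16,3]).** MTL formulas are built from propositions by Boolean connectives and operators $\mathsf U_I$, where $I$ is an interval with endpoints in $\mathbb N\cup\{\infty\}$. The formula $\varphi\,\mathsf U_I\,\psi$ holds at position $i$ if $\psi$ holds at some $j>i$ with $t_j-t_i\in I$, and $\varphi$ holds strictly between $i$ and $j$. A word satisfies a formula if its position 0 does. A formula is in *MITL* if none of its intervals is a singleton. It is *bounded* if all its intervals are bounded.

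We abbreviate $\Diamond_I\psi=\mathbf{true}\,\mathsf U_I\,\psi$, $\Box_I\psi=\neg\Diamond_I\neg\psi$ and $\bigcirc\psi=\mathbf{false}\,\mathsf U_{[0,2]}\,\psi$. We use two known translations.

**Lemma 1.** (a) Every TA can be effectively converted into a diagonal-free TA with the same language [5]. (b) From an MITL formula one can construct a TA accepting exactly its finite models ([3]; see [25,6,14] for the pointwise semantics).

## 3 Problem Statement

For $T\in\mathbb N$, the *trace up to $T$* is the prefix of the trace consisting of the events at times at most $T$. It is almost surely finite.

**Definition 4 (Acceptance Probabilities).** For a TA $\mathcal A$, let $\mathfrak p_T^\sigma(\mathcal A)$ be the probability under $\sigma$ that $\mathcal A$ accepts the trace up to $T$. For a formula $\varphi$, define $\mathfrak p_T^\sigma(\varphi)$ likewise, and let $\mathfrak p^\sigma(\varphi)$ be the probability that the infinite trace satisfies $\varphi$.

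We study three problems, each taking a PTA as part of the input.

- **Max-PTA-TA:** given $\mathcal A$ and $T$, find $\sup_\sigma\mathfrak p_T^\sigma(\mathcal A)$.
- **Min-PTA-TA:** given $\mathcal A$ and $T$, find $\inf_\sigma\mathfrak p_T^\sigma(\mathcal A)$.
- **PTA-MITL:** given an MITL formula $\varphi$, find $\sup_\sigma\mathfrak p^\sigma(\varphi)$ and $\inf_\sigma\mathfrak p^\sigma(\varphi)$.

A quantity is *approximable* if an algorithm, given the input and a rational $\varepsilon>0$, returns a rational within $\varepsilon$ of it.

*Example 1.* A PTA may send requests during $(0,1)$ and probes during $(1,2)$, always after a positive delay. Each probe succeeds with probability $1/2$. A one-clock TA accepts if some successful probe comes exactly one time unit after a request. With $n$ requests, the best acceptance probability is $1-2^{-n}$. The supremum for $T=2$ is thus 1. No scheduler attains it, and no fixed discretization of time preserves it.

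## 4 The Max-PTA-TA Problem

**The Main Idea.** Over a bounded horizon, an accepting run of a TA depends on the exact times of only boundedly many events. Between those events, finite-state information suffices. The difficulty is that the relevant events are identified only in hindsight, so a short scheduler does not know which ones to keep.

We use a packing-or-piercing alternative. If there are many ways to succeed that occupy disjoint periods of time, a short scheduler can try them one after another. Otherwise, a few time points meet all of them. We then cut the play at those points and recurse. Each level of recursion accounts for part of the expected number of relevant events. Since that number is bounded, a bounded depth suffices.

We first carry this out for finite MDPs, and return to PTAs in Section 4.4.

### 4.1 Objectives of Bounded Width

Fix a finite MDP $\mathcal D$ with state set $S$ and rational probabilities, in which every action is declared either *delayed* or *immediate*. Let $\Gamma$ be the set of transitions $(s,a,s')$ of positive probability, and let $p$ be the least such probability. Fix also a morphism $h:\Gamma^*\to M$ into a finite monoid. We call $h(u)$ the *type* of $u$.

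*Plays and Strategies.* A *play* from $(s,t)\in S\times\mathbb R$ is a finite path $\omega$ from $s$ whose delayed transitions carry strictly increasing real *stamps*, all greater than $t$. We write $\mathrm{St}(\omega)$ for its set of stamps, and put $\mathrm{end}(\omega)=\max(\mathrm{St}(\omega)\cup\{t\})$. A play $\omega$ can be continued by any play from its last state and end time.

A *strategy* $\tau$ is a finite tree of plays, rooted at the empty play. At each inner node it chooses an action, together with a stamp if the action is delayed. The children are all the possible outcomes. We write $\mathbb E_\tau$ for expectation over the leaves.

*Marks.* A *marked play* is a pair $(\omega,X)$ with $X\subseteq\mathrm{St}(\omega)$. Given $Y=\{y_1<\dots<y_n\}\subseteq\mathrm{St}(\omega)$, cut $\omega$ just before each transition stamped by an element of $Y$. This gives the *pieces* $u_0,\dots,u_n$. Write $\omega\equiv_Y\omega'$ if both plays contain the stamps $Y$, their corresponding pieces have equal types, and their last states agree. This relation is compatible with concatenation, and it implies $\equiv_{Y'}$ for every $Y'\subseteq Y$.

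**Definition 5 (Width).** Let $m\ge1$. An *objective of width $m$* is a function $\Phi$ from the marked plays with a given start to a finite subset of $[0,1]$, with the following property. Every $(\omega,X)$ has a *witness* $(Y,d)$, where $Y\subseteq X$, $|Y|\le m$ and $d>\mathrm{end}(\omega)$, such that
$$\Phi(\omega',X')\ge\Phi(\omega,X)\quad\text{whenever } Y\subseteq X',\ \ \omega'\equiv_Y\omega,\ \ \mathrm{end}(\omega')<d .$$

Informally, $X$ contains the stamps that may be used as evidence, $Y$ contains those actually used, and $d$ is a deadline. Taking $\omega'=\omega$ shows that $\Phi$ is monotone in $X$. We abbreviate $\Phi(\omega,\mathrm{St}(\omega))$ to $\Phi(\omega)$.

The *residual* of $\Phi$ after $(\omega,X)$ is the function $(\pi,Z)\mapsto\Phi(\omega\pi,X\cup Z)$. The *$B$-step value* is
$$V_B\Phi(\omega,X)=\max_\tau\ \mathbb E_\tau\big[\Phi(\omega\pi,X\cup\mathrm{St}(\pi))\big],$$
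where $\tau$ ranges over strategies of depth at most $B$ that continue $\omega$, and $\pi$ is the random leaf. Only finitely many expectations can occur, so the maximum exists. It is nondecreasing in $B$. We write $\mathrm{val}_B(\Phi)$ for its value at the empty play.

**Lemma 2.** If $\Phi$ has width $m$, then its residuals have width $m$, and $V_B\Phi$ has width $m|S|^B$. Moreover, $V_BV_{B'}\Phi\le V_{B+B'}\Phi$.

### 4.2 Compressible Classes of Strategies

The width grows when we pass from $\Phi$ to $V_B\Phi$, so it cannot serve as an induction parameter. Instead we keep track of how much each stamp contributes.

A *certificate* for $\Phi$ on a strategy $\tau$ assigns to each leaf $\omega$ a real $v(\omega)$ and weights $w_\omega(x)\ge0$ for $x\in\mathrm{St}(\omega)$, such that
$$\Phi(\omega,\mathrm{St}(\omega)\setminus J)\ \ge\ v(\omega)-w_\omega(J)\qquad\text{for all }J\subseteq\mathrm{St}(\omega).\tag{1}$$
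Here $w_\omega(J)$ is the total weight of $J$. For a factor $\pi$ of $\omega$, we write $w_\omega(\pi)$ for the total weight of its stamps.

Every certificate satisfies $v(\omega)\le\Phi(\omega)$. The *standard certificate* takes $v(\omega)=\Phi(\omega)$, weight 1 on the set $Y$ of a witness for $(\omega,\mathrm{St}(\omega))$, and weight 0 elsewhere. It satisfies (1), and its total weight on each leaf is at most $m$.

**Definition 6 (Compressibility).** A class of strategies is *$\lambda$-compressible* if there is a function $\beta$, its *bound*, such that
$$\mathrm{val}_{\beta(m,\eta)}(\Phi)\ \ge\ \mathbb E_\tau\big[v(\omega)-\lambda\,w_\omega(\omega)\big]-\eta$$
for all $m$, all rational $\eta>0$, all $\tau$ in the class, all $\Phi$ of width $m$, and all certificates $(v,w)$ for $\Phi$ on $\tau$.

The standard certificate gives two facts.

- **(C1)** A class is 0-compressible with bound $\beta$ if and only if $\mathrm{val}_{\beta(m,\eta)}(\Phi)\ge\mathbb E_\tau[\Phi]-\eta$ for all $m,\eta,\tau,\Phi$ as above.
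- **(C2)** A class that is $1/r$-compressible for every integer $r\ge1$ is 0-compressible. Indeed, take $r\ge2m/\eta$ and error $\eta/2$.

Every bound below is obtained from earlier bounds by an explicit recursion. All of them are therefore computable, uniformly in $\mathcal D$ and $h$.

A division of $\tau$ into $n$ *stages* is a chain of strategies $\tau_0\subseteq\dots\subseteq\tau_n=\tau$, where $\tau_0$ is the root alone. Each leaf then factors as $\pi_1\cdots\pi_n$, with $\pi_1\cdots\pi_i$ a leaf of $\tau_i$. Factors may be empty. Stage $i$ *lies in* a class if the part of $\tau_i$ below each leaf of $\tau_{i-1}$ belongs to that class. We regard strategies of depth 0 as members of every class, which does not affect compressibility.

**Lemma 3.** Let $\mathcal K_i$ be $\lambda_i$-compressible for $1\le i\le n$. From $m$, $\eta$ and the bounds of these classes, one can compute $B$ with the following property. If $\tau$ is divided into $n$ stages lying in $\mathcal K_1,\dots,\mathcal K_n$, then
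$$\mathrm{val}_B(\Phi)\ \ge\ \mathbb E_\tau\Big[v(\omega)-\sum_{i}\lambda_i\,w_\omega(\pi_i)\Big]-\eta$$
for every $\Phi$ of width $m$ and every certificate $(v,w)$ for $\Phi$ on $\tau$.

### 4.3 The Sparsification Theorem

**Ranks.** The *rank* of $g\in M$ is $|Mg|$, and the rank of a path is that of its type. Multiplication on either side cannot increase rank. Let $\mathcal S_k$ be the class of strategies whose inner nodes, apart from the root, all have rank at least $k$. Thus $\mathcal S_{|M|+1}$ consists of the strategies of depth at most 1, and $\mathcal S_1$ contains all strategies.

**Components.** Let $\mathcal D\times M$ be the MDP in which a transition $\gamma$ from $s$ to $s'$ leads from $(s,g)$ to $(s',g\,h(\gamma))$. We partition its states into *components* $C_1,C_2,\dots$ as follows. Consider the states not yet removed, with only those actions whose outcomes all lie among these states. Remove a bottom strongly connected component of this graph, and repeat.

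An action at a state of $C_i$ is *internal* if all its outcomes lie in $C_i$. By construction:

- each component is strongly connected through internal actions;
- every non-internal action at a state of $C_i$ has an outcome in some $C_j$ with $j<i$.

Put $N=|S||M|^2$. This bounds both the number of components and the size of each $C_i\times M$.

Now fix a component $C$ that has an internal action. A *$C$-path* is a path in $C$ that uses internal actions only. Its type is that of the underlying word over $\Gamma$. A *$C$-strategy* is a strategy whose plays all lift to $C$-paths from a given state of $C$, and we identify the plays with their lifts.

Let $\rho=\rho(C)$ be the least rank of a nonempty $C$-path. Call a nonempty $C$-path *long* if it has rank $\rho$. A $C$-path with a long factor is long. The next lemma, a standard minimal-rank argument, says that whatever happens after a long path can be undone.

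**Lemma 4.** If $u$ is long and $ux$ is a $C$-path, then some $C$-path $uxy$ has the same type and last state as $u$.

*Proof.* Choose a $C$-path $z$ from the last state of $ux$ to the first state of $u$. Then $c=xzu$ is a cycle at the last state of $u$. Since $uc$ ends with $u$, we have $Mh(uc)\subseteq Mh(u)$. Minimality of $\rho$ gives equality. Right multiplication by $h(c)$ therefore permutes the finite set $Mh(u)$. Hence $h(uc^n)=h(u)$ for some $n\ge1$. ∎

We also use Alon's form of the piercing theorem of Gyárfás–Lehel, Tardos and Kaiser.

**Lemma 5 ([1, Theorem 1]).** Consider a finite family of nonempty sets, each a union of at most $m$ closed intervals of the line. If it has no $K+1$ pairwise disjoint members, then some set of at most $2m^2K$ points meets every member.

**Candidates.** Let $\tau$ be a $C$-strategy, $\alpha$ a long node of $\tau$, and $\Phi$ an objective of width $m$. A *candidate* is a marked play $(\omega,X)$ where $\omega$ is a leaf extending $\alpha$ and $X\cap\mathrm{St}(\alpha)=\emptyset$. Its *value* is $\Phi(\omega,X)$. There are finitely many candidates.

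For each candidate fix a witness $(Y,d)$, with *marks* $Y=\{y_1<\dots<y_n\}$ and pieces $u_0,\dots,u_n$. Note that $u_0$ extends $\alpha$. The *footprint* of the candidate is
$$Y\ \cup\ \bigcup\{[y_i,y_{i+1}] : 1\le i<n,\ u_i\text{ is not long}\}.$$
Its connected components, called *clusters*, are at most $m$ closed intervals.

**Lemma 6.** From $m$ and $\eta$ one can compute $H$ and $B$ such that, for all $\tau,\alpha,\Phi$ as above, there is a set $\Pi$ of $H$ reals with the following property. Every candidate whose footprint misses $\Pi$ has value at most $V_B\Phi(\alpha)+\eta$.

*Proof.* Choose positive integers $K$ and then $c$ so that
$$(1-p^{mN})^K+Km(1-p^N)^c\le\eta/2,\tag{2}$$
and put $B=Km(c+1)N$. Call $\theta\in[0,1]$ *easy* if, among the candidates of value at least $\theta$, one has an empty footprint or $K$ have pairwise disjoint footprints. We claim that
$$V_B\Phi(\alpha)\ge\theta-\eta/2\qquad\text{for every easy }\theta.\tag{3}$$

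Suppose first that there are $K$ such candidates with nonempty, pairwise disjoint footprints. Replace each of their pieces $u_i$, $i\ge1$, by a $C$-path $\bar u_i$ of length at most $N$ with the same first transition, endpoints and type. To do so, keep the first transition and delete cycles in $C\times M$ from the rest. Then $\bar u_i$ is long exactly when $u_i$ is.

*The strategy.* We continue $\alpha$ using internal actions only, and process the clusters of all $K$ candidates from left to right. Initially every candidate is alive. The *open piece* of a candidate is the part of the actual play starting at its most recently played mark. If none of its marks has been played, it is the whole play, including $\alpha$. For a cluster of a live candidate, with marks $y_i,\dots,y_j$, do the following.

1. *Steer* until the candidate's open piece has the type and last state of $u_{i-1}$.
2. Try to play $\bar u_i\cdots\bar u_j$, giving the first transition of each $\bar u_l$ the stamp $y_l$. At the first wrong outcome, the candidate dies and we proceed to the next cluster.
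3. If the candidate survives its last cluster, stop.

*Steering.* If $i>1$, the open piece begins with $\bar u_{i-1}$. This path is long, because $y_{i-1}$ and $y_i$ lie in different clusters. By Lemma 4, the target of step 1 is reachable whatever has been played since. If $i=1$, Lemma 4 restores the type and last state of $\alpha$, and the rest of $u_0$ then leads to the target.

In both cases the target is always reachable within $N$ steps in $C\times M$. By following shortest paths, we reach it with conditional probability at least $p^N$ in every $N$ steps. If a steering has not succeeded after $cN$ steps, we give up and stop. The strategy has depth at most $B$.

*Stamps.* Every delayed transition without a prescribed stamp is played $\delta$ after the current end time. Choose $\delta>0$ so that $B\delta$ is smaller than every positive difference among $\mathrm{end}(\alpha)$ and the marks and deadlines of the $K$ candidates. The footprints are disjoint and lie after $\mathrm{end}(\alpha)$, so the prescribed stamps are requested in increasing order. By the choice of $\delta$, each is still in the future when requested.

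Suppose we stop in step 3 for a candidate $(\omega,X)$ with witness $(Y,d)$. The actual play $\omega'$ then satisfies $\omega'\equiv_Y\omega$ and $\mathrm{end}(\omega')\le\max Y+B\delta<d$. Hence $\Phi(\omega')\ge\theta$.

*Probability.* Each candidate has at most $mN$ transitions in step 2, and their source states and actions are fixed in advance. We may therefore draw their outcomes in advance, independently. The probability that every candidate has a wrong outcome is at most $(1-p^{mN})^K$. There are at most $Km$ steerings, each failing with probability at most $(1-p^N)^c$. By (2), we stop in step 3 with probability at least $1-\eta/2$. This proves (3) in this case.

If some candidate of value at least $\theta$ has an empty footprint, perform step 1 alone, with target $u_0=\omega$, and stop. The end time is at most $\mathrm{end}(\alpha)+B\delta<d$, and (3) follows in the same way.

*Piercing.* For every multiple $\theta\in[0,1]$ of $\eta/2$ that is not easy, Lemma 5 gives at most $2m^2K$ points meeting the footprints of all candidates of value at least $\theta$. Let $\Pi$ be the union of these sets, padded to size $H=2m^2K(\lfloor2/\eta\rfloor+1)$. If a candidate's footprint misses $\Pi$, then its value rounded down to a multiple of $\eta/2$ is easy. Now (3) completes the proof. ∎

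**Proposition 1.** If $\mathcal S_{\rho+1}$ is 0-compressible, then so is the class of $C$-strategies.

*Proof.* By (C2) it suffices to prove $1/r$-compressibility for every $r\ge1$. We use induction on $r$, for all widths at once.

Let $\tau$ be a $C$-strategy, $\Phi$ an objective of width $m$, and $(v,w)$ a certificate. Let $\tau_1$ be $\tau$ stopped at its first long nodes, so that $\tau_1\in\mathcal S_{\rho+1}$. We will compute $B'$ from $r,m,\eta$ such that every leaf $\alpha$ of $\tau_1$ satisfies
$$V_{B'}\Phi(\alpha)\ \ge\ \mathbb E_\tau\big[v(\omega)-w_\omega(\omega)/r\ \big|\ \alpha\big]-\eta/2.\tag{4}$$
This is enough. Apply (C1), with error $\eta/2$, to $\tau_1$ and the objective $V_{B'}\Phi$ of width $m|S|^{B'}$. By Lemma 2, we obtain a number $B''$ with
$$\mathrm{val}_{B''+B'}(\Phi)\ge\mathbb E_{\tau_1}[V_{B'}\Phi]-\eta/2\ge\mathbb E_\tau[v(\omega)-w_\omega(\omega)/r]-\eta .$$

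If $\alpha$ is a leaf of $\tau$, then (4) follows from $\Phi(\alpha)\ge v(\alpha)$. Otherwise $\alpha$ is long. Apply Lemma 6 with error $\eta/2$ to obtain a number $B_1$ and a set $\Pi=\{z_1<\dots<z_H\}$. Factor each leaf below $\alpha$ as
$$\omega=\alpha\,f_1e_1f_2e_2\cdots f_He_Hf_{H+1}$$
by the following rules, where a factor also ends when $\omega$ does:

- $f_j$, for $j\le H$, continues until $\tau$ is about to use a stamp $\ge z_j$;
- $e_j$ continues until it is long;
- $f_{H+1}$ is the remainder.

This divides the part of $\tau$ below $\alpha$ into $2H+1$ stages. The $f$-stages are $C$-strategies, and the $e$-stages lie in $\mathcal S_{\rho+1}$. Let $X_\omega$ be the set of stamps in the $f$-factors, and put
$$\bar v=\mathbb E_\tau[v\mid\alpha],\qquad a=\mathbb E_\tau[w_\omega(\mathrm{St}(\omega)\setminus X_\omega)\mid\alpha],\qquad b=\mathbb E_\tau[w_\omega(X_\omega)\mid\alpha].$$

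*First estimate.* We show that the footprint of the candidate $(\omega,X_\omega)$ misses $\Pi$. Suppose that it contains $z_j$, and let $x$ be the least stamp of $\omega$ with $x\ge z_j$. This stamp exists and occurs after $\alpha$. It is not in $f_1,\dots,f_j$, whose stamps are all below $z_j$. It does not occur after $e_j$, since $e_j$ would then begin with an earlier stamp $\ge z_j$. So $x$ occurs in some $e_l$, and in particular $x$ is not a mark.

It follows that $z_j$ is not a mark either. Hence $y_i<z_j\le x<y_{i+1}$ for some $i$ such that $u_i$ is not long. The factor $e_l$ contains the stamp $x$ but neither $y_i$ nor $y_{i+1}$, so it is a factor of $u_i$. Since $\omega$ continues after $e_l$, the factor $e_l$ is long. Then $u_i$ is long, a contradiction.

Lemma 6 therefore gives $V_{B_1}\Phi(\alpha)\ge\Phi(\omega,X_\omega)-\eta/2$ for every leaf $\omega$ below $\alpha$. Applying (1) and averaging, we get
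$$V_{B_1}\Phi(\alpha)\ge\bar v-a-\eta/2.\tag{5}$$
For $r=1$, this proves (4).

*Second estimate.* Let $r\ge2$. By induction, the $C$-strategies are $1/(r-1)$-compressible. Apply Lemma 3 to the $2H+1$ stages and the residual of $\Phi$ after $(\alpha,\mathrm{St}(\alpha))$, restricting the weights to stamps after $\alpha$. It yields a number $B_2$ with
$$V_{B_2}\Phi(\alpha)\ge\bar v-\frac b{r-1}-\eta/2.\tag{6}$$

Take $B'=\max(B_1,B_2)$. Adding (5) with coefficient $1/r$ to (6) with coefficient $(r-1)/r$ gives
$$V_{B'}\Phi(\alpha)\ge\bar v-\frac{a+b}r-\eta/2,$$
which is (4). ∎

**Theorem 1 (Sparsification).** From $\mathcal D$, $h$, $m$ and a rational $\eta>0$, one can compute $B$ such that
$$\mathrm{val}_B(\Phi)\ge\mathbb E_\tau[\Phi]-\eta$$
for every objective $\Phi$ of width $m$ and every strategy $\tau$.

*Proof.* We show by downward induction on $k$ that $\mathcal S_k$ is 0-compressible. By (C1), the case $k=1$ is the theorem. For $k=|M|+1$, the bound 1 works.

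Let $k\le|M|$ and $\tau\in\mathcal S_k$. Lift $\tau$ to $\mathcal D\times M$, starting with the identity of $M$. Each non-internal action leads to a component of smaller index with conditional probability at least $p$. Internal actions keep the index, and it cannot decrease $N$ times in a row. So from any node, at least $N$ further non-internal actions occur with probability at most $1-p^N$.

Choose $c$ with $(1-p^N)^c\le\eta/2$, and let $\tau'$ be $\tau$ stopped just after its $cN$-th non-internal action. Then $\mathbb E_{\tau'}[\Phi]\ge\mathbb E_\tau[\Phi]-\eta/2$. Divide $\tau'$ into $2cN$ stages, alternating between maximal runs of internal actions and single actions.

Consider a nonempty internal stage, in a component $C$. It starts at an inner node of $\tau$, whose type has rank at least $k$. The states of $C$ are mutually reachable, so $g$ has this same rank for every $(s,g)\in C$. A $C$-path $u$ from $(s,g)$ has rank at least that of $g\,h(u)$, which is at least $k$. Hence $\rho(C)\ge k$ and $\mathcal S_{\rho(C)+1}\subseteq\mathcal S_{k+1}$. By induction and Proposition 1, the $C$-strategies are 0-compressible.

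Taking the maximum of the bounds over the finitely many components with $\rho(C)\ge k$, we see that every stage of $\tau'$ lies in a fixed 0-compressible class. Lemma 3 with the standard certificate gives $B$ such that $\mathrm{val}_B(\Phi)\ge\mathbb E_{\tau'}[\Phi]-\eta/2$. ∎

### 4.4 From PTAs to Objectives of Bounded Width

A play from time 0 is a timed word over $\Gamma$: an immediate transition occurs at the time of the preceding transition, or at time 0 if there is none. The next lemma is where the time bound enters. It also uses the fact that acceptance by a TA is witnessed by a single run.

**Lemma 7.** Let $\mathcal B$ be a TA over $\Gamma$, let $s_0\in S$ and $T\in\mathbb N$. Let $\mathcal L$ be the set of plays from $(s_0,0)$ that end by time $T$ and are accepted by $\mathcal B$. One can compute a morphism $h$ and a number $m$ such that, with respect to $h$, some objective $\Phi$ of width $m$ satisfies $\Phi(\omega)=1$ for $\omega\in\mathcal L$ and $\Phi(\omega)=0$ otherwise.

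**The Untimed MDP.** Fix a PTA $\mathcal C$, a TA $\mathcal A$ and a horizon $T$. We move all timing constraints of $\mathcal C$ into the objective. Let $\mathcal D$ have states $2^{\mathcal X}\times L$ and initial state $s_0=(\emptyset,\ell^*)$. It has a delayed and an immediate copy of each $a\in\mathit{Act}$. At a state $(X,\ell)$, both copies have the distribution $\mathit{prob}(\ell,a)$.

A play from $(s_0,0)$ describes a sequence of moves and outcomes of $\mathcal C$, not necessarily legal. Let $\mathcal L$ be the set of plays that end by time $T$ and satisfy three conditions:

1. all moves are legal;
2. the trace is accepted by $\mathcal A$;
3. the last state has a legal move that takes time beyond $T$.

This set has the form required by Lemma 7. The automaton $\mathcal B$ simulates $\mathcal A$, starting from the modes that $\mathcal A$ can reach on the label of $\ell^*$ at time 0. It also has the clocks of $\mathcal C$ and a clock that is never reset. It stores in its mode the location of $\mathcal C$ and the region [2] of these clocks after the last move, for a maximal constant at least $T$ and at least the constants of $\mathcal C$. Legality of a move is determined by the regions at the two ends of its delay. Condition 3 is determined by the stored location and region.

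**Proposition 2.** $\sup_\sigma\mathfrak p_T^\sigma(\mathcal A)=\sup_\tau\mathbb P_\tau(\mathcal L)$, where $\tau$ ranges over strategies from $(s_0,0)$ and $\mathbb P_\tau(\mathcal L)$ is the probability of a leaf in $\mathcal L$.

*Proof.* Given $\sigma$, let $\tau_n$ follow $\sigma$ until it has made $n$ moves or the next move goes beyond $T$. If the trace up to $T$ is accepted and involves at most $n$ moves, the leaf reached is in $\mathcal L$. By time divergence, $\sup_n\mathbb P_{\tau_n}(\mathcal L)\ge\mathfrak p_T^\sigma(\mathcal A)$.

Conversely, given $\tau$, let $\sigma$ follow $\tau$ as long as it prescribes legal moves. At a leaf in $\mathcal L$, let $\sigma$ make a legal move beyond $T$. After that, and in all other cases, $\sigma$ switches to a time-divergent scheduler, which exists by timelock-freedom. Then $\mathfrak p_T^\sigma(\mathcal A)\ge\mathbb P_\tau(\mathcal L)$. ∎

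We can now prove the main result.

**Theorem 2.** Max-PTA-TA is approximable. More precisely, from a well-formed, timelock-free PTA, a nondeterministic TA $\mathcal A$, a horizon $T$ and a rational $\varepsilon>0$, one can compute an integer $B$ and a rational $q$ such that
$$q\ \le\ \sup_\sigma\mathfrak p_T^\sigma(\mathcal A)\ \le\ q+\varepsilon .$$
Under some time-divergent scheduler, with probability at least $q$, the trace up to $T$ is accepted and involves at most $B$ moves.

*Proof.* Take $h$, $m$ and $\Phi$ from Lemma 7, and $B$ from Theorem 1 with $\eta=\varepsilon$. Let $q=\mathrm{val}_B(\Phi)$. This is the maximum of $\mathbb P_\tau(\mathcal L)$ over strategies of depth at most $B$. Theorem 1 and Proposition 2 give the inequalities, and the proof of Proposition 2 gives the scheduler.

It remains to compute $q$. Apart from their stamps, there are finitely many strategies of depth at most $B$. Fix one, together with a set of its leaves. The existence of stamps that put all these leaves in $\mathcal L$ is an existential sentence of linear real arithmetic, since $\mathcal B$ has finitely many rule sequences for each leaf. It is therefore decidable. The number $q$ is the largest total probability of a feasible set of leaves. ∎

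*Remark 1.* Theorem 1 places no restriction on how an objective depends on the $m$ stamps of a witness. The dependence need not be regular, continuous or even computable. This is why strict inequalities and exact timing in TAs cause no difficulty.

## 5 The PTA-MITL Problem

MITL is closed under negation, so Theorem 2 gives both extremal probabilities.

**Theorem 3.** For MITL formulas $\varphi$ and horizons $T$, both $\sup_\sigma\mathfrak p_T^\sigma(\varphi)$ and $\inf_\sigma\mathfrak p_T^\sigma(\varphi)$ are approximable. For bounded MITL formulas, both $\sup_\sigma\mathfrak p^\sigma(\varphi)$ and $\inf_\sigma\mathfrak p^\sigma(\varphi)$ are approximable.

*Proof.* Apply Lemma 1(b) and Theorem 2 to $\varphi$ and to $\neg\varphi$, and use $\inf_\sigma\mathfrak p_T^\sigma(\varphi)=1-\sup_\sigma\mathfrak p_T^\sigma(\neg\varphi)$. If $\varphi$ is bounded, let $T$ be the sum of the upper endpoints of its intervals. Evaluating $\varphi$ at position 0 inspects no event after time $T$. Hence $\mathfrak p^\sigma(\varphi)=\mathfrak p_T^\sigma(\varphi)$. ∎

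For terminating systems, no horizon has to be supplied. Given a set $G$ of locations, let $e(T)$ be the supremum probability that $G$ is not visited by time $T$.

**Corollary 1.** Consider PTAs with $e(T)\to0$ as $T\to\infty$, and specifications evaluated on the trace up to the first visit to $G$. The maximum probability for TAs, and both extremal probabilities for MITL, are approximable. By Markov's inequality, the hypothesis holds whenever the supremum of the expected time to reach $G$ is finite.

*Proof.* Mark $G$ by a fresh proposition. Theorem 2 approximates $e(T)$, so we can find $T$ with $e(T)\le\varepsilon/2$. A TA can check that $G$ is visited by time $T$ and that the trace up to the first visit meets the specification. Under every scheduler, the probability of this event is within $\varepsilon/2$ of the desired one. Apply Theorem 2 again. For the MITL minimum, use negation. ∎

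We now show that Theorem 3 can be neither made exact nor extended to all MITL formulas.

A *probabilistic finite automaton* (PFA) $\mathcal P$ has an alphabet $A$, rational transition probabilities $\delta(q,a,q')$, an initial state $q_0$ and final states $F$. Let $\mathcal P(u)$ be the probability that it accepts $u\in A^*$, and let $\mathrm{Val}(\mathcal P)=\sup_u\mathcal P(u)$.

**Lemma 8 ([8,20]).** No algorithm distinguishes the PFAs with $\mathrm{Val}(\mathcal P)\le1/3$ from those with $\mathrm{Val}(\mathcal P)\ge2/3$.

We may assume $q_0\notin F$, since otherwise the value is 1.

**The Main Idea.** The scheduler writes a word in one time unit and feeds it to the PFA in the next. Random audits stop it from adapting the word to the states of the PFA. Comparable checks, made by an opponent, are used in undecidability proofs for timed synthesis [10,9].

**Theorem 4.**

- (a) It is undecidable whether $\sup_\sigma\mathfrak p^\sigma(\varphi)>1/3$ for a PTA and a bounded MITL formula $\varphi$. The same holds for $\sup_\sigma\mathfrak p_2^\sigma(\mathcal A)>1/3$, with $\mathcal A$ a TA.
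- (b) For arbitrary MITL formulas, no algorithm distinguishes $\sup_\sigma\mathfrak p^\sigma(\varphi)\le1/3$ from $\sup_\sigma\mathfrak p^\sigma(\varphi)\ge2/3$.

*Proof.* Given $\mathcal P$, we build a PTA with clocks $x,z$ and trivial invariants. Every action requires $x>0$ and resets $x$. The PTA runs in *rounds*. Each round begins with $z=0$ at an event labelled $\mathit{start}$.

1. While $z<1$, the scheduler *writes* a word $u\in A^*$ followed by an end marker $\#$. Each symbol is an event labelled by that symbol.
2. At $z=1$, it makes an unlabelled move. This sets a PFA state $q$, stored in the location, to $q_0$.
3. While $1<z<2$, it *announces* symbols $b\in A\cup\{\#\}$. Each announcement has two kinds of outcome.
   - With probability $3/4$, the round ends with the labels $\mathit{audit}$ and $b$. One third of this probability goes to a location with the further label $\mathit{heads}$.
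   - With probability $1/4$, there is no audit. If $b\in A$, then $q$ is updated according to $\delta$, without a label, and the round continues. If $b=\#$, the round ends, with the label $\mathit{win}$ exactly when $q\in F$.

The scheduler may also abandon a round at any point, by an unlabelled move. After a round ends, the only action starts a new round, and it requires $z\ge5$. This PTA is well-formed and timelock-free.

Define the bounded MITL formulas
$$\begin{aligned}
\mathsf{At}(\psi)&=\Diamond_{[0,1]}\psi\wedge\Diamond_{[1,2]}\psi,\\
\mathit{match}&=\mathsf{At}(\bigcirc\mathit{audit})\wedge\bigvee_b\bigcirc\big(b\wedge\mathsf{At}(\mathit{audit}\wedge b)\big),\\
\mathit{pass}&=\mathit{match}\vee\Diamond_{[0,1)}\mathit{match}.
\end{aligned}$$
Evaluated at the start of a round, $\mathit{pass}$ inspects only that round. A round has at most one audit, and at most one event immediately before an audit. So each occurrence of $\mathsf{At}(\psi)$ says that $\psi$ holds exactly one time unit later.

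Thus $\mathit{pass}$ holds if and only if the round ends in an audit with the following property. Shifted back by one time unit, the audit and the event before it fall on two consecutive events, the second of which carries the audited symbol.

The *score* of a round is 1 if it is won, $1/3$ if it passes, and 0 otherwise. The scheduler is *faithful* if it announces the written symbols in order, each exactly one time unit after writing it. All its audits then pass, so its expected score with the word $u$ is
$$\tfrac13+4^{-|u|-1}\big(\mathcal P(u)-\tfrac13\big).\tag{7}$$

No other behaviour does better. A round that does not reach step 3 scores 0. In step 3, consider the first unfaithful move. If it abandons the round, the score is 0. If it is an announcement, an audit of it would fail, so the conditional expected score is at most $1/4$. Remaining faithful instead yields at least $\frac34\cdot\frac13=\frac14$. Hence the supremum of the expected score is the supremum of (7) over $u$. It exceeds $1/3$ exactly when $\mathrm{Val}(\mathcal P)>1/3$.

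(a) Whether an audit passes does not depend on $\mathit{heads}$. So the probability of
$$\varphi_1=\Diamond_{[0,2]}\mathit{win}\ \vee\ (\mathit{pass}\wedge\Diamond_{[0,2]}\mathit{heads})$$
is the expected score of the first round, and Lemma 8 applies. On traces of this PTA, $\varphi_1$ has the same truth value as on the trace up to time 2. The claim for TAs therefore follows from Lemma 1(b).

(b) Put $W=\mathit{start}\wedge\Diamond_{[0,2]}\mathit{win}$ and $R=(\mathit{start}\to\mathit{pass})$. The formula
$$\varphi_2=W\vee\big(R\wedge(R\,\mathsf U_{[0,\infty)}\,W)\big)$$
says that some round is won and all earlier rounds pass. Playing $u$ faithfully in every round satisfies it with probability $\mathcal P(u)$. So $\sup_\sigma\mathfrak p^\sigma(\varphi_2)\ge\mathrm{Val}(\mathcal P)$.

Now suppose $\mathrm{Val}(\mathcal P)\le1/3$, and fix $\sigma$. Let $b_i$ be the probability that the first $i$ rounds pass, with $b_0=1$. Let $a_i$ be the probability that the first $i-1$ rounds pass and round $i$ is won. The conditional expected score of each round is at most $1/3$, so $a_i+b_i/3\le b_{i-1}/3$. Summing gives $\mathfrak p^\sigma(\varphi_2)=\sum_ia_i\le1/3$. Lemma 8 completes the proof. ∎

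*Remark 2.* Negating the formulas gives the corresponding statements for minima. MITL over infinite words translates into Büchi TAs [3,6], so (b) also rules out approximating the maximum in the time-unbounded problem of [11].

## 6 The Min-PTA-TA Problem

Fu *et al.* [11] derive undecidability of the minimum from universality of TAs. That argument is unavailable over a bounded horizon, where universality is decidable [21]. Nevertheless, the time-bounded minimum cannot even be approximated.

**The Main Idea.** Minimizing acceptance means maximizing the probability that *all* runs reject. This condition can compare every symbol of a word with its copy, so audits are unnecessary. The damping factor in (7) then disappears.

**Theorem 5.** For each of the following quantities, no algorithm distinguishes values at most $1/3$ from values at least $2/3$:

- (a) $\inf_\sigma\mathfrak p_2^\sigma(\mathcal A)$, for a PTA and a TA $\mathcal A$ with two clocks;
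- (b) $\sup_\sigma\mathfrak p^\sigma(\varphi)$, and likewise $\inf_\sigma\mathfrak p^\sigma(\varphi)$, for a PTA and a bounded MTL formula $\varphi$.

*Proof.* Given $\mathcal P$, build a PTA with trivial invariants and an unlabelled initial location. It has a clock $z$ that is never reset. Every action requires $x>0$ and resets $x$. All locations offer the same actions:

- while $z<1$, an action for each $a\in A$, leading to a location labelled $a$;
- while $1<z<2$, an action for each pair $(q,a)$, leading with probability $\delta(q,a,q')$ to a location labelled $\{\mathit{from}_q,\mathit{read}_a,\mathit{to}_{q'}\}$;
- while $z>2$, an action leading to an unlabelled location.

This PTA is well-formed and timelock-free. Put $\mathit{let}=\bigvee_{a\in A}a$ and $\mathsf N\psi=\Diamond_{[1,1]}\psi$. Let $\varphi$ be the conjunction of
$$\begin{aligned}
&\bigcirc(\mathit{let}\wedge\mathsf N\,\mathit{from}_{q_0}),\\
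&\Box_{[0,1]}\textstyle\bigwedge_a(a\to\mathsf N\,\mathit{read}_a),\\
&\Box_{[0,1]}\textstyle\bigwedge_q\big((\mathit{let}\wedge\mathsf N\,\mathit{to}_q\wedge\bigcirc\mathit{let})\to\bigcirc\mathsf N\,\mathit{from}_q\big),\\
&\Box_{[0,1]}\big((\mathit{let}\wedge\neg\bigcirc\mathit{let})\to\mathsf N\textstyle\bigvee_{q\in F}\mathit{to}_q\big).
\end{aligned}$$

Fix $\sigma$. No random choice occurs before time 1, so $\sigma$ writes a fixed word $u=a_1\cdots a_n$ at fixed times $t_1<\dots<t_n$. The trace satisfies $\varphi$ if and only if $n\ge1$ and there are states $q_1,\dots,q_n$, with $q_n\in F$, such that for each $i$ an event labelled $\{\mathit{from}_{q_{i-1}},\mathit{read}_{a_i},\mathit{to}_{q_i}\}$ occurs at time $t_i+1$.

At most one move occurs at time $t_i+1$. Conditional on the past, it produces that label with probability at most $\delta(q_{i-1},a_i,q_i)$. Multiplying over $i$ and summing over state sequences gives $\mathfrak p^\sigma(\varphi)\le\mathcal P(u)$. Equality is attained by choosing $(q_{i-1},a_i)$ at time $t_i+1$, where $q_{i-1}$ is the state reached so far. Hence $\sup_\sigma\mathfrak p^\sigma(\varphi)=\mathrm{Val}(\mathcal P)$. Lemma 8 and negation give (b).

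A violation of $\varphi$ is either the absence of letters, or concerns one letter, or concerns two consecutive letters. A TA $\mathcal A$ guesses these positions and resets one clock at each. For each clock, it then inspects the event at which that clock equals 1, or observes that there is no such event. With two clocks, $\mathcal A$ thus accepts the trace up to time 2 exactly when $\varphi$ fails. So $\inf_\sigma\mathfrak p_2^\sigma(\mathcal A)=1-\mathrm{Val}(\mathcal P)$, which gives (a). ∎

## 7 Conclusion

We have shown that determinism of the specification is unnecessary for approximating time-bounded maximum probabilities of PTAs. As a consequence, PTAs can be model-checked against bounded MITL to any precision. Exact thresholds are undecidable, and approximation fails for minima of general TAs, for punctual intervals and for unbounded time. In particular, MITL and MTL behave differently over bounded time once probabilities are present, although both are decidable there without probabilities.

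The main open question is complexity. Our bound on the number of moves arises from nested recursions and is very large, and we do not know whether an elementary bound holds. It also remains open whether one can decide that the time-bounded maximum equals 1.

## 8 Related Works

For PTAs, the closest results are those of Sproston [22] and Fu *et al.* [11], which compute exact probabilities for deterministic specifications. Recent work on multiple objectives [23] also proceeds through a finite region MDP. Digital clocks [17] reduce closed, diagonal-free PTAs to integer time. Example 1 shows why no fixed discretization suffices in our setting.

Time-bounded verification was developed by Ouaknine, Rabinovich and Worrell [21] and extended to synthesis in [15]. The idea behind Lemma 7, that only boundedly many resets per time unit need exact times, comes from this line of work. Theorem 5 shows that its decidability results for inclusion and MTL have no quantitative counterpart for PTAs. Over unbounded time, games with nondeterministic timed specifications are undecidable [10,9], even with one clock [19].

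For continuous-time Markov chains, Chen *et al.* [7] approximate time-bounded MTL probabilities by discarding paths with many jumps, which are unlikely. In a PTA, the scheduler can give such paths probability 1, so they have to be replaced by short ones. For weighted timed games, Guilmant and Ouaknine [13] derive inapproximability from PFAs, and Vialard and Ouaknine [24] recover approximability over bounded time. The latter proof uses Lipschitz continuity of the value, which fails in Example 1: moving a probe slightly makes it worthless.

Finally, Theorem 1 is related in spirit to the sparsification of bounded-width DNF formulas [12]. There the variables are sampled independently and can be examined in any order. Here they are produced in time order by an adaptive controller, and terms also constrain the play between their variables. The piercing theorem [1], the decomposition into end components [4] and the minimal-rank argument of Lemma 4 are standard tools. To our knowledge, their combination with the weighted induction of Proposition 1 is new.

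## A Proofs for Technical Results

**Proof of Lemma 2.** If $(Y,d)$ is a witness for $\Phi$ at $(\omega\pi,X\cup Z)$, then $(Y\cap Z,d)$ is a witness for the residual at $(\pi,Z)$. The inequality $V_BV_{B'}\Phi\le V_{B+B'}\Phi$ follows by concatenating strategies.

The function $V_B\Phi$ has finite range. To find a witness at $(\omega,X)$, take an optimal $\tau$. It has at most $|S|^B$ leaves $\pi$. For each, take a witness $(Y_\pi,d_\pi)$ for $\Phi$ at $(\omega\pi,X\cup\mathrm{St}(\pi))$. Let $Y=X\cap\bigcup_\pi Y_\pi$. Let $d$ be the minimum of all the $d_\pi$ and all stamps used by $\tau$. Then $|Y|\le m|S|^B$ and $d>\mathrm{end}(\omega)$.

Suppose $Y\subseteq X'$, $\omega'\equiv_Y\omega$ and $\mathrm{end}(\omega')<d$. Then $\tau$ can be played after $\omega'$ with the same stamps. For each leaf $\pi$ we have
$$Y_\pi\subseteq X'\cup\mathrm{St}(\pi),\qquad\omega'\pi\equiv_{Y_\pi}\omega\pi,\qquad\mathrm{end}(\omega'\pi)<d_\pi .$$
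So no leaf loses value, and $V_B\Phi(\omega',X')\ge V_B\Phi(\omega,X)$. ∎

**Proof of Lemma 3.** We use induction on $n$. For $n=0$, take $B=0$. For $n\ge1$, let $B'$ be the number obtained for $\mathcal K_2,\dots,\mathcal K_n$, width $m$ and error $\eta/2$. For a leaf $\pi$ of $\tau_1$ and $x\in\mathrm{St}(\pi)$, put
$$v'(\pi)=\mathbb E_\tau\Big[v(\omega)-\sum_{i\ge2}\lambda_iw_\omega(\pi_i)\ \Big|\ \pi\Big]-\frac\eta2,\qquad w'_\pi(x)=\mathbb E_\tau[w_\omega(x)\mid\pi].$$

Fix $J\subseteq\mathrm{St}(\pi)$, and consider the residual of $\Phi$ after $(\pi,\mathrm{St}(\pi)\setminus J)$. By (1), it has a certificate on the part of $\tau$ below $\pi$, with values $v(\omega)-w_\omega(J)$ and the original weights on later stamps. The induction hypothesis gives
$$V_{B'}\Phi(\pi,\mathrm{St}(\pi)\setminus J)\ge v'(\pi)-w'_\pi(J).$$

Thus $(v',w')$ is a certificate for $V_{B'}\Phi$ on $\tau_1$. Let $\beta_1$ be the bound of $\mathcal K_1$. By Lemma 2, the number $B=B'+\beta_1(m|S|^{B'},\eta/2)$ satisfies
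$$\mathrm{val}_B(\Phi)\ge\mathbb E_{\tau_1}[v'(\pi)-\lambda_1w'_\pi(\pi)]-\eta/2,$$
which is the required inequality. ∎

**Proof of Lemma 7.** By Lemma 1(a), assume that $\mathcal B$ is diagonal-free. Let $\mathcal Y$ be its set of clocks. Up to time $T$, the truth of a guard depends only on which of the sets
$$\mathcal R=\big\{\{0\},(0,1),\{1\},\dots,\{T\}\big\}$$
contains each clock value.

*The morphism.* For $\kappa:\mathcal Y\to\mathcal R$, modes $q,q'$ and $Z\subseteq\mathcal Y$, define a language $L(\kappa,q,q',Z)\subseteq\Gamma^*$. It consists of the words read by some sequence of rules from $q$ to $q'$ that resets exactly the clocks in $Z$, and whose guards hold under the following evaluation.

- A clock $x$ not yet reset in the sequence has a value in $\kappa(x)$.
- A clock already reset has value 0 if no delayed transition has occurred since its last reset, counting the current transition. Otherwise its value is in $(0,1)$.

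These finitely many languages are effectively regular. Choose $h$ so that the type of a word determines its membership in each of them, and also whether it has zero, one, or at least two delayed transitions. Put $m=4(T+1)(1+|\mathcal Y|(T+1))$.

Call $Y\subseteq\mathrm{St}(\omega)$ *sufficient* for $\omega$ if $|Y|\le m$ and every $\omega'\equiv_Y\omega$ belongs to $\mathcal L$. Let $\Phi(\omega,X)=1$ if $X$ contains a set sufficient for $\omega$, and $\Phi(\omega,X)=0$ otherwise. Since $\equiv_Y$ is transitive, a sufficient set together with any deadline $d>\mathrm{end}(\omega)$ is a witness. For the value 0, take $Y=\emptyset$. So $\Phi$ has width $m$, and $\Phi(\omega)=1$ implies $\omega\in\mathcal L$. It remains to find a sufficient set for each $\omega\in\mathcal L$.

*The marks.* Fix an accepting run on $\omega$. Let $R$ contain 0 and, for every clock and every unit interval $[j,j+1)$, the last time in that interval at which the run resets the clock, if there is one. Let
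$$\Theta=\{r+j: r\in R,\ j=0,1,2,\dots\}\cap[0,T].$$
Then $|\Theta|\le m/4$. The points of $\Theta$ and the open intervals between consecutive points are the *cells*. Each cell lies within one unit interval.

The transitions of $\omega$ whose times lie in a given cell form a *block*. We ignore empty blocks, except that of $\{0\}$. Every block other than that of $\{0\}$ begins with a delayed transition. Let $Y$ consist of the first and last stamp of each such block. Then $|Y|\le m$.

Let $\omega'\equiv_Y\omega$. Each block of $\omega$ consists of one or two pieces, so $\omega'$ has corresponding blocks with the same types. As in $\omega$, the first piece of $\omega'$ has no delayed transition, and each piece starting at the last stamp of a block has exactly one. Hence every block of $\omega'$ lies in the same cell as the corresponding block of $\omega$. In particular, $\mathrm{end}(\omega')\le T$.

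*Transferring the run.* Consider a block in a cell $I$, and a clock $x$. Let $I'$ be the cell of the last earlier block in which the run resets $x$, or $\{0\}$ if there is none. We claim that the set of differences $I-I'$ lies in a single member of $\mathcal R$, which we call $\kappa_I(x)$.

If $I'=\{r\}$ with $r\in R$, this holds because $I$ is a point or an interval containing no number $r+j$. Otherwise $I'$ lies in the same unit interval as $I$, because a last reset in an earlier unit interval would belong to $R$. In that case $I-I'\subseteq(0,1)$. This proves the claim.

Let $q_I,q'_I$ be the modes at the two ends of the block, and let $Z_I$ be the set of clocks reset in it. Times within a cell differ by less than 1, so the block belongs to $L(\kappa_I,q_I,q'_I,Z_I)$. The corresponding block of $\omega'$ has the same type, so it belongs to this language too. Choose a rule sequence witnessing this for each block of $\omega'$, and concatenate these sequences.

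The new sequence resets the same clocks in each block as the original run. So in cell $I$, a clock $x$ not yet reset in the current block has its actual value in $I-I'\subseteq\kappa_I(x)$. A clock already reset in the block has value 0 or a value in $(0,1)$, exactly as in the evaluation above. All guards therefore hold, and we have an accepting run on $\omega'$. Thus $Y$ is sufficient for $\omega$. ∎
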